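\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\san}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\lik}{\mathrm{lik}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Ex}{\mathbb{E}}

\title{Answering Short, Shallow Counting Queries with Differential Privacy\\ is Easy in the Random Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
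Ullman proved that if one-way functions exist, no efficient differentially private algorithm answers $n^{2+o(1)}$ counting queries on a database of $n$ rows. Each of his hard queries is at least $n$ bits long. We show that polynomial length is unavoidable for black-box arguments in which a query uses the cryptographic primitive in a constant number of parallel rounds.

Suppose that rows and queries have $\sigma$ bits, and that evaluating a query on a row takes at most $\sigma$ calls to a random oracle, in $r$ rounds. We give a differentially private algorithm that answers any list of $k$ such queries from $n=\sigma^{O(r)}$ rows, using $O(kn\sigma)$ oracle calls. The rows and the queries may depend on the oracle arbitrarily. It follows that every traitor-tracing scheme for $n$ users in the random oracle model has size $\sigma=n^{\Omega(1/r)}$. The previous lower bound, of Tang and Zhang, requires that key generation never call the oracle.

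We also give a one-round family for which a private summary answering \emph{all} queries needs $2^{\Omega(\sqrt\sigma)}$ rows or oracle calls. So in this model it is exponentially easier to answer queries that are given as input. The case of unbounded adaptivity remains open.
\end{abstract}

\section{Introduction}

A database $D$ holds $n$ rows, one per individual, and a \emph{counting query} asks for the fraction of rows that satisfy a given predicate. We would like to answer many such queries under \emph{differential privacy}~\cite{DMNS06}. Independent noise handles about $n^2$ queries in polynomial time. The algorithm of Blum, Ligett and Roth~\cite{BLR08} and its successors~\cite{HR10} handle exponentially many, in time exponential in the length of a row.

Cryptography explains this gap. Dwork, Naor, Reingold, Rothblum and Vadhan~\cite{DNRRV09} used traitor-tracing schemes to rule out efficient \textbf{one-shot sanitizers}, which publish a summary that answers every query in a large family. Ullman~\cite{Ull13} pointed out that an analyst needs less than that. It is enough to have a \textbf{sanitizer} that receives a list of queries and answers only those. He proved that if one-way functions exist, this task too is hard, already for $n^{2+o(1)}$ queries.

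His hard queries are computationally simple, but they are long: each contains a separate ciphertext for every row. Marginals, linear classifiers and most other queries of interest have descriptions that do not grow with the database. Is it still hard to answer a list of queries when $n$ is a large polynomial in the length of a row \emph{and} of a query?

For one-shot sanitizers the corresponding question has been settled. Kowalczyk, Malkin, Ullman and Wichs~\cite{KMUW18} proved hardness for short rows and short queries from one-way functions. For queries given as input, the only such results we know rely on indistinguishability obfuscation~\cite{BZ14,KMUZ16}. One might expect that a common strengthening of~\cite{Ull13} and~\cite{KMUW18} would remove this assumption. We show that a broad class of constructions cannot do so.

\subsection{Our Results and Techniques}

We work in the random oracle model, where an algorithm is charged only for its calls to a uniformly random function $O$. A query family has \emph{size} $\sigma$ and $r$ \emph{rounds} if rows, queries and oracle addresses have $\sigma$ bits, and a query is evaluated on a row by at most $\sigma$ calls made in $r$ parallel batches. The computation between batches is unrestricted.

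\begin{theorem}\label{thm:intro1}
For every query family of size $\sigma$ with $r$ rounds, there is a differentially private sanitizer that answers any $k$ queries to within $\pm\alpha$, makes $O(kn\sigma)$ oracle calls, and needs only $n=(\sigma/\alpha)^{O(r)}$ rows. For all but a $2^{-\sigma}$ fraction of oracles, the accuracy guarantee holds for every database and every list of queries.
\end{theorem}

When the queries are circuits with oracle gates, the sanitizer runs in polynomial time given a PSPACE oracle. Pseudorandom functions and collision-resistant hash functions exist relative to a random oracle together with PSPACE, and each evaluation takes one round of calls. So no relativizing argument can base the hardness of short, constant-round queries on these primitives. Ullman's construction, instantiated with the oracle, uses one round. Thus for constant $r$ the number of rows needed is polynomial in $\sigma$, from above and from below.

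\begin{theorem}\label{thm:intro2}
Consider a secure traitor-tracing scheme for $n$ users in the random oracle model. If user keys and ciphertexts have $\sigma$ bits, and decryption makes at most $\sigma$ calls of length $\sigma$ in $r$ rounds, then $\sigma\ge n^{\Omega(1/r)}$. Key generation, encryption and tracing may use the oracle without limit.
\end{theorem}

Theorem~\ref{thm:intro1} depends on the queries being given as input.

\begin{theorem}\label{thm:intro3}
There is a query family of size $\sigma$ with one round for which every differentially private one-shot sanitizer with error $1/3$ needs $2^{\Omega(\sqrt\sigma)}$ rows or oracle calls.
\end{theorem}

Hardness of this kind was first proved in~\cite{KMUW18}. We give a short proof with one round, so that Theorems~\ref{thm:intro1} and~\ref{thm:intro3} separate the two kinds of sanitizer exponentially on the same family.

Our results stop short of ruling out all black-box constructions. They give a polynomial bound for constant $r$ and a quasi-polynomial one for polylogarithmic $r$. They give nothing when all $\sigma$ calls are sequential, and we do not know whether the dependence on $r$ is necessary.

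\paragraph{The Role of Popular Addresses}
Fix a query, and call an address \emph{popular} if many rows read it. A short query cannot be correlated with the oracle at many unpopular addresses. So if the values at the popular addresses are known, one expects to estimate the answer by running a few rows with coin flips in place of all other values. That computation does not use the oracle, and suitable rows can be chosen privately by exhaustive search, as in~\cite{BLR08}.

The difficulty is to find the popular addresses. They may be derived from a secret that each row holds only in encrypted form, and they may change with every query. Publishing them query by query would cost as much privacy as publishing the answers.

\paragraph{Our Approach}
We privately select a short program that finds the popular addresses of every query, one round at a time. Suppose the program already covers the first $j-1$ rounds. Then an address that is much more popular by round $j$ is reached by many rows that have shared no uncovered address so far. Such an agreement is either likely under coin flips, in which case the address can be predicted, or it is a large coincidence. A random oracle contains few large coincidences, and a small table of oracle values accounts for all of them.

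This shows that a short hint for round $j$ exists. The hint we exhibit contains real rows and is not private. But the quality of \emph{any} candidate hint can be measured without new oracle calls, so the exponential mechanism can select one that is nearly as good.

\subsection{Related Work}

The closest work is by Tang and Zhang~\cite{TZ17}. They introduced the strategy of attacking traitor tracing in the random oracle model by building a sanitizer that makes few oracle calls. They showed that key length $\ell_k$ and ciphertext length $\ell_c$ must satisfy $\ell_k\ell_c^2=\tilde\Omega(n)$, provided that key generation does not call the oracle. Their bound has a better exponent than ours and allows any number of rounds. Their restriction excludes every key that contains a ciphertext, a pseudorandom function value or a garbled circuit, and so excludes the keys of~\cite{KMUW18}. We place no restriction on how keys are generated.

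Learning popular addresses is the method of Impagliazzo and Rudich~\cite{IR89} and of Barak and Mahmoody~\cite{BM09}. Lemma~\ref{lem:context} is in the spirit of presampling~\cite{Unr07,CDGS18}, which neutralizes advice about an oracle by fixing a few of its values. The step from sanitizers to pirates is from~\cite{DNRRV09}.

Traitor tracing is due to Chor, Fiat and Naor~\cite{CFN94}. Short keys and ciphertexts are possible under structured assumptions such as learning with errors~\cite{GKW18}, about which our results say nothing. Other hardness results restrict the form of the output, to synthetic data~\cite{UV11} or to coresets~\cite{GGKKKM26}. Our sanitizer outputs neither. The second-moment argument for Theorem~\ref{thm:intro3} is related to those in~\cite{KMUZ16,KMUW18} and to the lower bounds for stateless mechanisms in~\cite{DNV12}.

\section{Preliminaries}

\paragraph{Differentially Private Algorithms}
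A database is a tuple $D=(x_1,\dots,x_n)$ of rows in $\bits^\sigma$. Two databases are adjacent if they differ in one row.

\begin{definition}[\cite{DMNS06}]
An algorithm $\san$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\san(D)\in A]\le e^\eps\Pr[\san(D')\in A]+\delta$
for all adjacent $D,D'$ and all sets $A$. We omit $\delta$ when it is $0$.
\end{definition}

For an oracle algorithm we require this for every fixed oracle. The values of $\eps$ add under adaptive composition. We use the exponential mechanism in the following form.

\begin{theorem}[\cite{MT07}]\label{thm:em}
Let $H$ be a finite set. Suppose that for each $h\in H$, the value $\mathrm{loss}(h,D)$ changes by at most $1/n$ between adjacent databases. Sampling $h$ with probability proportional to $\exp(-\eps n\,\mathrm{loss}(h,D)/2)$ is $\eps$-differentially private. With probability at least $1-\beta$, the loss of the output exceeds the minimum by at most $\frac{2}{\eps n}\ln(|H|/\beta)$.
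\end{theorem}

\paragraph{Counting Queries with an Oracle}
Throughout, $\sigma\ge8$ and $1\le r\le\sigma$. The oracle is a uniformly random function $O\colon\bits^\sigma\to\bits$, and its inputs are called \emph{addresses}. Shorter addresses are handled by padding, and longer outputs by several calls in one round.

\begin{definition}[Query Family]
A \emph{query family of size $\sigma$ with $r$ rounds} is a deterministic procedure $\Eval$ whose inputs are a query $q\in\bits^\sigma$ and a row $x\in\bits^\sigma$. In each of $r$ rounds it reads $O$ at a set of addresses determined by $q$, $x$ and the values read in earlier rounds. It reads at most $\sigma$ addresses in all, and then outputs a bit $q^O(x)$. We put $q^O(D)=\frac1n\sum_i q^O(x_i)$.
\end{definition}

Let $T_j(q,x)$ be the set of addresses read in rounds $1,\dots,j$, with $T_0(q,x)=\emptyset$. The \emph{$j$-round view} of $x$ on $q$ is the restriction of $O$ to $T_j(q,x)$. We use two facts about a fixed pair $(q,x)$. First, the $(j-1)$-round view determines $T_j(q,x)$, and the $r$-round view determines the output. Second, if $v$ is a possible $j$-round view, then the view equals $v$ exactly when the oracle agrees with $v$ on $\dom(v)$.

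\paragraph{Sanitizers}
A \emph{sanitizer} $\san^O(D,q_1,\dots,q_k)$ outputs a string $w$, called the \emph{summary}. An algorithm $\Ans^O(w,q)\in[0,1]$ computes answers from it. Privacy must hold for every fixed list of queries. A \emph{one-shot sanitizer} is the same, except that $\san$ receives only $D$. We measure efficiency by the number of distinct addresses read.

\section{Traitor-Tracing Schemes}

An \emph{$(n,\sigma,r)$-scheme} consists of four oracle algorithms.
\begin{itemize}
\item $\Gen$ outputs a master key $mk$ of any length and user keys $sk_1,\dots,sk_n\in\bits^\sigma$.
\item $\Enc(mk,b)$ outputs a ciphertext $c\in\bits^\sigma$ for a bit $b$.
\item $\Dec(sk,c)$ outputs a bit. With $c$ as the query and $sk$ as the row, it is a query family of size $\sigma$ with $r$ rounds.
\item $\Trace$ receives $mk$ and the description of a decoder, and outputs a user in $[n]$ or $\bot$.
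\end{itemize}
For fixed $O$ and $mk$, the \emph{error} of a decoder $P$ is $\Pr[P(\Enc(mk,b))\ne b]$ for uniform $b$. The scheme is \emph{correct} if, with probability at least $0.99$ over $O$ and $\Gen$, every $\Dec(sk_i,\cdot)$ has error at most $0.01$.

\begin{definition}[Security]
A \emph{pirate with budget $T$} receives the keys of a set $U\subseteq[n]$ with $|U|\ge n-1$. It also receives up to $T$ independent samples $(b,\Enc(mk,b))$ with $b$ uniform. It makes at most $T$ oracle calls and outputs a deterministic decoder that makes at most $T$ calls per input. A scheme is \emph{secure against budget $T$} if for every such pirate:
\begin{enumerate}
\item the probability that the decoder has error at most $0.1$ and $\Trace$ outputs $\bot$ is at most $0.1$;
\item the probability that $\Trace$ outputs a user outside $U$ is at most $1/(10n)$.
\end{enumerate}
\end{definition}

\paragraph{Remarks About the Definition}
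The definition is weak, which strengthens a lower bound. Encryption and tracing use a secret key. The algorithms $\Gen$, $\Enc$ and $\Trace$ may read the entire oracle. The decoder is stateless, and the tracer sees its code. Any public parameters used by $\Dec$ count as part of the user key.

\section{Attacking Traitor-Tracing Schemes}

Here is the precise form of Theorem~\ref{thm:intro1}. We prove it in Section~\ref{sec:construction}.

\begin{theorem}[Sanitizer for Short Queries]\label{thm:main}
Fix a query family of size $\sigma$ with $r$ rounds and $\alpha\in(0,1)$, and let $B=\lceil100\sigma/\alpha\rceil$. There are a deterministic algorithm $\Ans$ and a set $\cG$ of oracles of probability at least $1-2^{-\sigma}$ with the following property. For all $\beta,\eps\in(0,1]$, all $k$, and all
\[
n\ \ge\ B^{10r+20}\cdot\frac{\ln(e/\beta)}{\eps},
\]
there is a sanitizer $\san$ such that:
\begin{enumerate}
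\item For every oracle, $\san$ is $\eps$-differentially private.
\item For every $O\in\cG$, every $D$ and all $q_1,\dots,q_k$, with probability at least $1-\beta$ the summary $w$ satisfies $|\Ans^O(w,q_i)-q_i^O(D)|\le\alpha$ for all $i\in[k]$.
\item The summary is a string of $B^{8r+15}$ bits. The sanitizer makes at most $2kn\sigma$ oracle calls, and $\Ans(w,q)$ makes at most $n^2$ calls for any $q\in\bits^\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Attacking Short Schemes]\label{thm:attack}
If $n\ge(500\sigma)^{10r+21}$, then no correct $(n,\sigma,r)$-scheme is secure against budget $n^3$.
\end{theorem}

The pirate treats the keys as a database and its sample ciphertexts as queries. The summary is short, so it also decrypts fresh ciphertexts. It is private, so a user who is accused while in the coalition is also accused while outside it.

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Dec$ with $\alpha=1/5$, $\beta=0.01$, $\eps=1$ and $k=n$. Then $B=500\sigma$, and the condition on $n$ holds. The first pirate has $U=[n]$. It sets $D=(sk_1,\dots,sk_n)$, takes $n$ samples $(b_i,c_i)$, and computes $w\gets\san(D,c_1,\dots,c_n)$. Its decoder $P_w(c)$ rounds $\Ans(w,c)$ to the nearest bit. This is within budget.

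Fix $O\in\cG$ and keys for which all users have error at most $0.01$. Call a sample $(b,c)$ \emph{bad} if $|c^O(D)-b|>1/4$. Since $\Ex|c^O(D)-b|\le0.01$, a sample is bad with probability at most $0.04$. By Hoeffding's inequality, at most $0.06n$ samples are bad, and every decoder $P_w$ has error at most $0.02$ more than its error on the samples, except with probability
\[
\bigl(1+2^{B^{8r+15}}\bigr)\exp\bigl(-2(0.02)^2n\bigr)\le0.01 .
\]
If $\san$ is accurate, then $P_w$ is right on every sample that is not bad, because $1/4+1/5<1/2$. Altogether, $P_w$ has error at most $0.08$ with probability at least $1-2^{-\sigma}-0.03\ge0.9$.

If the scheme is secure, $\Trace$ therefore names a user with probability at least $0.8$. Some $i^*$ is named with probability at least $0.8/n$. The second pirate has $U=[n]\setminus\{i^*\}$, and acts like the first with $0^\sigma$ in place of $sk_{i^*}$. For every fixed oracle, keys and samples, the two pirates run $\san$ on adjacent databases. So the second pirate causes $i^*$ to be named with probability at least $0.8/(en)>1/(10n)$, a contradiction.
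\end{proof}

Theorem~\ref{thm:intro2} follows.

\section{Construction of the Sanitizer}\label{sec:construction}

We first describe an attempt that fails. We then prove the one probabilistic fact that we need about the oracle (Section~\ref{sec:contexts}), define the sanitizer (Sections~\ref{sec:hints} and~\ref{sec:san}), and analyze it (Section~\ref{sec:analysis}).

\subsection{A Simple Construction}

This subsection is motivation only. Suppose we hold a program that reads the popular addresses of rounds $1,\dots,j-1$. To extend it, we might give it a sample of rows. It would run these rows, using true values at the addresses it has read and coin flips elsewhere, and then read every address that is likely to appear in round $j$.

This can fail in two ways when the rows depend on the oracle. First, row $i$ may contain a private key $k_i$ and an encryption under $k_i$ of a common secret $K$. Every row decrypts $K$ and then reads the address $(K,q)$. A run with coin flips decrypts incorrectly and misses this address.

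Second, the program was chosen using the data, so its choice of addresses may be correlated with their values. Suppose a row reads many addresses from a common pool, and continues to $(K,q)$ only if about half of the values are $1$. If the program has read exactly the addresses in the pool with value $1$, then three quarters of the values in a simulated run are $1$. Again $(K,q)$ is missed.

A table of true oracle values repairs both failures. Its size must exceed the length of the program built so far by a factor polynomial in $\sigma$. This factor is paid in each round.

\subsection{Explorers and Contexts}\label{sec:contexts}

An \emph{explorer} $S$ is a deterministic oracle algorithm whose input is a query. We write $S(q)$ for the set of addresses it reads on input $q$. For a database $D$ and a set $Q$ of queries, let
\[
\load_j(S)=\max_{q\in Q}\ \max_{z\notin S(q)}\ \frac1n\,\bigl|\{i\in[n]: z\in T_j(q,x_i)\}\bigr| ,
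\]
where an empty maximum is $0$.

A \emph{context} is a pair $c=(P,F)$. Here $P$ is a list of queries, and the \emph{table} $F$ is a partial function from addresses to bits, which need not agree with $O$. Let
\[
S(q;P)=S(q)\cup\bigcup_{p\in P}S(p).
\]
A \emph{simulated run} of $x$ on $q$ in context $c$ executes $\Eval(q,x)$ with a modified oracle. That oracle equals $O$ on $S(q;P)$, equals $F$ on $\dom(F)\setminus S(q;P)$, and consists of fresh uniform bits elsewhere. The distribution of a simulated run depends on $O$ only through its values on $S(q;P)$.

\begin{definition}[Patterns]
A \emph{pattern} $e$ consists of a query $q$, a number $j\in\{0,\dots,r\}$, rows $y_1,\dots,y_m\in\bits^\sigma$, and a set $A$ of $m$-tuples of possible $j$-round views of these rows on $q$. The pattern \emph{occurs} if, with the true oracle,
\begin{enumerate}
\item the sets $T_j(q,y_i)\setminus S(q)$, for $i\in[m]$, are pairwise disjoint, and
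\item the tuple of $j$-round views of $y_1,\dots,y_m$ lies in $A$.
\end{enumerate}
Its \emph{likelihood} $\lik_c(e)$ is the probability that independent simulated runs of $y_1,\dots,y_m$ in context $c$ produce a tuple of $j$-round views in $A$.
\end{definition}

\begin{lemma}[A Small Context Explains Every Pattern]\label{lem:context}
Fix an explorer $S$, a finite family $\cE$ of patterns with at most $m$ rows each, and an integer $R\ge1$, all independent of $O$. With probability at least $1-2^{-R}$ over $O$, the following holds for every set $Q$ of queries. There is a context $c=(P,F)$, with fewer than $R$ queries, all from $Q$, and fewer than $Rm\sigma$ table entries, such that
\[
\lik_c(e)>\frac1{2|\cE|}\qquad\text{for every $e\in\cE$ that occurs and has its query in $Q$.}
\]
\end{lemma}

\begin{proof}
Let $\tau=1/(2|\cE|)$. Given patterns $e_1,e_2,\dots$ with queries $q_1,q_2,\dots$, define $c_u=(P_u,F_u)$ as follows. The list $P_u$ is $(q_1,\dots,q_u)$. The table $F_u$ is the union of the true views of the rows of $e_1,\dots,e_u$, each for the query and number of rounds specified by its pattern. The context $c_0$ is empty. Call the sequence \emph{surprising} if every $e_u$ occurs and has $\lik_{c_{u-1}}(e_u)\le\tau$.

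We claim that a fixed sequence of length $R$ is surprising with probability at most $\tau^R$. Reveal $O$ in the following order: for $u=1,\dots,R$, run the explorer on $q_u$, and then run the rows of $e_u$ for the specified number of rounds. Consider the moment just before the rows of $e_u$ are run. The set of revealed addresses is exactly
\[
K=S(q_u;P_{u-1})\cup\dom(F_{u-1}).
\]
Given what has been revealed, $O$ is uniform outside $K$. The revealed values determine $S(q_u)$, the number $\lik_{c_{u-1}}(e_u)$, and whether $e_1,\dots,e_{u-1}$ is surprising. A simulated run on $q_u$ in context $c_{u-1}$ uses $O$ on $K$ and fresh bits elsewhere.

For $e_u$ to occur, its rows must have views $(v_i)_i\in A$ that agree with $O$ on $K$ and whose domains are pairwise disjoint outside $S(q_u)\subseteq K$. By disjointness, any one such tuple has conditional probability
\[
\prod_i2^{-|\dom(v_i)\setminus K|}.
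\]
This is also its probability under independent simulated runs. Summing over tuples, $e_u$ occurs with conditional probability at most $\lik_{c_{u-1}}(e_u)$. So each step extends a surprising sequence with conditional probability at most $\tau$, which proves the claim.

By a union bound, with probability at least $1-|\cE|^R\tau^R=1-2^{-R}$ there is no surprising sequence of length $R$. In that case, given $Q$, take a longest surprising sequence whose queries lie in $Q$. Its length $u$ is less than $R$. It cannot be extended, so $c_u$ has the required property.
\end{proof}

\subsection{Hints}\label{sec:hints}

The sanitizer has $r+1$ stages. Recall that $B=\lceil100\sigma/\alpha\rceil$, and set
\[
N=B^{2r+7},\qquad M=B^3,\qquad \lambda_j=B^{-7-2(r-j)},\qquad R_j=B^{2r+3+6j}.
\]
Stage $j\le r$ aims for an explorer with $\load_j\le\lambda_j$.

A \emph{stage-$j$ hint} is a pair $h=(X,c)$. Here $X$ is a list of $N$ rows if $j\le r$, and of $M$ rows if $j=r+1$. The context $c=(P,F)$ has fewer than $R_j$ queries and fewer than $R_jM\sigma$ table entries. The hint is \emph{over $Q$} if all queries of $P$ lie in $Q$.

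There are at most $u^R$ lists of fewer than $R$ items from a set of size $u\ge2$. So a stage-$j$ hint can be encoded in
\[
N\sigma+R_j\sigma+R_jM\sigma(\sigma+1)\ \le\ B^5R_j
\]
bits. The hints of stages $1,\dots,j$ together take at most $\Lambda_j=B^5(R_1+\dots+R_j)\le2B^5R_j$ bits, with $\Lambda_0=0$. Since $R_{j+1}=B^6R_j$ and $N\sigma+2\sigma\le R_1/B$, we have
\begin{equation}\label{eq:R}
R_j\ \ge\ \Lambda_{j-1}+N\sigma+2\sigma\quad(1\le j\le r+1),\qquad\qquad \Lambda_{r+1}\le B^{8r+15}.
\end{equation}

Hints $h_1,\dots,h_r$ define explorers $S_0,\dots,S_r$. The explorer $S_0$ reads nothing. Given $S_{j-1}$ and $h_j=(X,(P,F))$, take simulated runs with respect to $S_{j-1}$ and $(P,F)$, and put
\[
L_j(q)=\Bigl\{z:\ \text{for some $x\in X$, a simulated run of $x$ on $q$ has }\Pr[z\in T_j(q,x)]\ge\tfrac1{4N}\Bigr\}.
\]
On input $q$, the explorer $S_j$ runs $S_{j-1}$ on $q$ and on each query in $P$. It then computes $L_j(q)$ and reads these addresses. Thus
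\begin{equation}\label{eq:S}
S_j(q)=S_{j-1}(q;P)\cup L_j(q),\qquad |L_j(q)|\le4N^2\sigma .
\end{equation}
The size bound holds because a run reads at most $\sigma$ addresses, so each $x\in X$ contributes at most $4N\sigma$ elements.

The summary is $w=(h_1,\dots,h_{r+1})$, padded to $B^{8r+15}$ bits. If $h_{r+1}=(X,c)$, take simulated runs with respect to $S_r$ and $c$, and define
\[
\Ans^O(w,q)=\frac1M\sum_{x\in X}\Pr[\text{a simulated run of $x$ on $q$ outputs }1].
\]
On strings that encode no summary, $\Ans$ outputs $0$.

\subsection{The Sanitizer}\label{sec:san}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{The sanitizer $\san^O(D,q_1,\dots,q_k)$.} Let $Q=\{q_1,\dots,q_k\}$. Every selection below uses the exponential mechanism with privacy parameter $\eps/(r+1)$.
\begin{enumerate}
\item Run $\Eval^O(q,x_i)$ for all $q\in Q$ and $i\in[n]$.
\item For $j=1,\dots,r$:
\begin{enumerate}
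\item Select a stage-$j$ hint $h_j$ over $Q$. The loss of a candidate is $\load_j(S_j)$, where $S_j$ is defined by $h_1,\dots,h_{j-1}$ and that candidate.
\item Run the selected explorer $S_j$ on every $q\in Q$.
\end{enumerate}
\item Select a stage-$(r+1)$ hint $h_{r+1}$ over $Q$. The loss of a candidate $h$ is
\[\max_{q\in Q}\bigl|\Ans^O((h_1,\dots,h_r,h),q)-q^O(D)\bigr|.\]
\item Output $w=(h_1,\dots,h_{r+1})$.
\end{enumerate}}}
\end{center}

The candidates range over all hints over $Q$. Their rows need not come from $D$, and their tables need not be true.

\subsection{Analysis of the Sanitizer}\label{sec:analysis}

We first define the set $\cG$. To a stage $j$ and a list $X=(y_1,y_2,\dots)$ of the length required at that stage, we associate an indexed family $\cE_{j,X}$ of patterns.
\begin{itemize}
\item For $j\le r$, there is one pattern for each query $q$, address $z$ and tuple $(i_1,\dots,i_{2\sigma})\in[N]^{2\sigma}$. It concerns the $(j-1)$-round views of $y_{i_1},\dots,y_{i_{2\sigma}}$. Its set $A$ says that each of these rows has $z\in T_j$. Thus $|\cE_{j,X}|=4^\sigma N^{2\sigma}$.
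\item For $j=r+1$, there is one pattern for each query $q$, set $I\subseteq[M]$ of size $M-\sigma$ and number $b\in\{0,\dots,M\}$. It concerns the $r$-round views of $(y_i)_{i\in I}$. Its set $A$ says that the outputs sum to $b$. Thus $|\cE_{r+1,X}|\le2^\sigma M^\sigma(M+1)$.
\end{itemize}
Every pattern has at most $M$ rows.

Let $\cG$ be the set of oracles for which the conclusion of Lemma~\ref{lem:context} holds for $(S_{j-1},\cE_{j,X},R_j)$, with $m=M$, for every stage $j$, every choice of $h_1,\dots,h_{j-1}$ and every $X$. By~\eqref{eq:R},
\[
\Pr[O\notin\cG]\le\sum_{j=1}^{r+1}2^{\Lambda_{j-1}+N\sigma-R_j}\le(r+1)2^{-2\sigma}\le2^{-\sigma}.
\]
The set $\cG$ does not depend on $D$ or $Q$. In the next two lemmas, $O\in\cG$, $D$, $Q$ and the earlier hints are fixed and arbitrary.

\begin{lemma}[Covering One More Round]\label{lem:advance}
Let $1\le j\le r$. If $\load_{j-1}(S_{j-1})\le\lambda_{j-1}$, then some stage-$j$ hint over $Q$ has loss at most $\lambda_j/2$.
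\end{lemma}

\begin{proof}
Call $(q,z)$ \emph{popular} if $q\in Q$ and $z\in T_j(q,x_i)$ for at least $\lambda_jn/2$ rows of $D$. A \emph{witness} for $(q,z)$ is a tuple of $2\sigma$ rows $y$, each with $z\in T_j(q,y)$, whose sets $T_{j-1}(q,y)\setminus S_{j-1}(q)$ are pairwise disjoint.

We first find a list $X$ that contains a witness for every popular pair. Draw $N$ rows from $D$ independently and uniformly. Since $N\ge24\sigma^2/\lambda_j$, we can set aside $2\sigma$ disjoint groups of $12\sigma/\lambda_j$ positions each. Fix a popular pair, and build a witness by taking one row from each group in turn. The rows already taken have read fewer than $2\sigma^2$ addresses outside $S_{j-1}(q)$ in their first $j-1$ rounds. Each such address lies in $T_{j-1}(q,x_i)$ for at most $\lambda_{j-1}n$ rows. So a fresh random row is suitable with probability at least
\[
\lambda_j/2-2\sigma^2\lambda_{j-1}\ \ge\ \lambda_j/4 ,
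\]
and a group has no suitable row with probability at most $e^{-3\sigma}$. Over all popular pairs and all groups, the failure probability is at most $4^\sigma\cdot2\sigma\cdot e^{-3\sigma}<1$. So $X$ exists.

Since $O\in\cG$, Lemma~\ref{lem:context} provides a context $c$ for $S_{j-1}$, $\cE_{j,X}$ and $Q$. Consider the hint $(X,c)$ and a popular pair $(q,z)$. The pattern $e$ indexed by $q$, $z$ and the positions of a witness occurs. If $z\notin L_j(q)$, then each row of the witness reaches $z$ in a simulated run with probability less than $1/(4N)$. That would give
\[
\lik_c(e)<(4N)^{-2\sigma}\le\frac1{2\cdot4^\sigma N^{2\sigma}}=\frac1{2|\cE_{j,X}|},
\]
contrary to the choice of $c$. Hence $z\in L_j(q)\subseteq S_j(q)$ for every popular pair, and $\load_j(S_j)\le\lambda_j/2$.
\end{proof}

\begin{lemma}[Estimating the Answers]\label{lem:answer}
If $\load_r(S_r)\le\lambda_r$, then some stage-$(r+1)$ hint over $Q$ has loss at most $\alpha/2$.
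\end{lemma}

\begin{proof}
Draw $X=(y_1,\dots,y_M)$ from $D$ independently and uniformly. Say that position $i$ \emph{clashes} on $q$ if $T_r(q,y_i)\setminus S_r(q)$ meets $T_r(q,y_{i'})$ for some $i'<i$. For $q\in Q$, given the earlier rows, this has probability at most $M\sigma\lambda_r=\sigma B^{-4}\le1/(4M)$. So at least $\sigma$ positions clash with probability at most $\binom M\sigma(4M)^{-\sigma}\le4^{-\sigma}$. By Hoeffding's inequality, $|q^O(X)-q^O(D)|>\alpha/8$ with probability at most $2\exp(-M\alpha^2/32)\le4^{-\sigma}$. There are at most $2^\sigma$ queries, so we can fix an $X$ for which neither event happens for any $q\in Q$.

Let $c$ be the context that Lemma~\ref{lem:context} provides for $S_r$, $\cE_{r+1,X}$ and $Q$. Fix $q\in Q$, and let $p_i$ be the probability that a simulated run of $y_i$ on $q$ outputs $1$. Choose a set $I$ of $M-\sigma$ positions that do not clash, and let $b=\sum_{i\in I}q^O(y_i)$. The pattern $e$ indexed by $(q,I,b)$ occurs. By the choice of $c$ and Hoeffding's inequality,
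\[
\frac1{2|\cE_{r+1,X}|}<\lik_c(e)\le\exp\Bigl(-\frac2M\Bigl(b-\sum_{i\in I}p_i\Bigr)^2\Bigr).
\]
We have $\ln(2|\cE_{r+1,X}|)\le4\sigma\ln M\le12\sigma B$. Therefore
\[
\frac1M\Bigl|b-\sum_{i\in I}p_i\Bigr|\le\sqrt{\frac{6\sigma B}{M}}=\frac{\sqrt{6\sigma}}B\le\frac\alpha8 .
\]
The $\sigma$ omitted positions contribute at most $\sigma/M\le\alpha/8$. So the answer $\frac1M\sum_{i=1}^Mp_i$ given by the hint $(X,c)$ is within $\alpha/4$ of $q^O(X)$, and within $\alpha/2$ of $q^O(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Fix $O$, $Q$ and the earlier hints. The set of candidates does not depend on $D$. For a fixed candidate, neither do the sets $S_j(q)$ or the values of $\Ans$. So each loss is a maximum of quantities that change by at most $1/n$ when one row changes. Theorem~\ref{thm:em} and composition give $\eps$-differential privacy.

\emph{Accuracy.} Each stage has at most $2^{B^{8r+14}}$ candidates. By Theorem~\ref{thm:em}, with probability at least $1-\beta$, every selected hint has loss within
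\[
\frac{2(r+1)}{\eps n}\Bigl(B^{8r+14}+\ln\frac{r+1}\beta\Bigr)\ \le\ \frac{B^{8r+15}\ln(e/\beta)}{2\eps n}\ \le\ \frac{B^{-2r-5}}2\ =\ \frac{\lambda_1}2
\]
of the minimum. Here we used $r+1\le B/50$. Suppose this happens and $O\in\cG$. We have $\load_0(S_0)=0$. By Lemma~\ref{lem:advance} and induction, $\load_j(S_j)\le\lambda_j/2+\lambda_1/2\le\lambda_j$ for $1\le j\le r$. By Lemma~\ref{lem:answer}, the final error is at most $\alpha/2+\lambda_1/2\le\alpha$.

\emph{Oracle calls.} Step 1 makes at most $kn\sigma$ calls. When stage $j$ begins, the sanitizer knows $O$ on $S_{j-1}(q)$ for all $q\in Q$. Every candidate is over $Q$, so this determines the distribution of all its simulated runs on queries in $Q$. It therefore determines the candidate's sets $S_j(q)$, or in the last stage its answers. Hence \emph{no oracle call is needed to compute the loss of a candidate}.

The remaining calls are those of Step 2(b). By~\eqref{eq:S} they lie in the selected lists $L_j(q)$ for $q\in Q$ and $j\le r$. Their number is at most $k\cdot4rN^2\sigma\le kB^{4r+16}\le kn$.

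Likewise, $\Ans(w,q)$ reads only lists $L_j(q')$ in which $q'$ is $q$ or appears in a hint. There are at most $B^{8r+10}$ such $q'$, so it makes at most $B^{12r+26}\le n^2$ calls. The length of the summary is bounded in~\eqref{eq:R}.
\end{proof}

\paragraph{Running Time}
Suppose $\Eval$ runs in polynomial space, as it does when queries are circuits with oracle gates. Hints have at most $n$ bits, and each probability above is a sum over at most $2^\sigma$ views. So all the work between oracle calls takes space polynomial in $n$ and $k$. With a PSPACE oracle, $\san$ and $\Ans$ run in polynomial time. Sampling with finite precision adds an exponentially small $\delta$ to the privacy guarantee.

\section{Hardness for One-Shot Sanitizers}

We now prove Theorem~\ref{thm:intro3}. Let $\ell$ be a large odd integer, and let $E$ be the edge set of the complete graph on $\ell$ vertices. A row is a pair $(i,y)\in\bits^\ell\times\bits^E$. A query consists of a Hamiltonian cycle $C\subseteq E$ and a key $K_e\in\bits^{4\ell}$ for each $e\in C$. Its value on the row is
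\[
\bigoplus_{e\in C}\bigl(y_e\oplus O(e,K_e,i)\bigr).
\]
Malformed inputs evaluate to $0$. After padding, this family has size $\sigma=10\ell^2$ and one round.

\begin{theorem}\label{thm:oneshot}
Let $\ell$ be sufficiently large and $n\le2^\ell$. Let $\san$ be a $(1,1/(10n))$-differentially private one-shot sanitizer for this family, such that $\san$ and one run of $\Ans$ together make at most $2^\ell$ oracle calls. Then a database and a query can be chosen, depending on $O$, so that the answer has error more than $1/3$ with probability more than $1/12$, over $O$ and all coins.
\end{theorem}

The database is a matrix with each column encrypted under its own key. A query reveals only the keys of its own columns, so its expected answer depends only on those columns. This fails for a sanitizer that sees many queries at once, since it learns all the keys.

\begin{proof}
Suppose not. Choose all keys $K_e$ independently and uniformly, and let $q_C$ be the query for $C$ with these keys. Identify $[n]$ with a subset of $\bits^\ell$. For a matrix $V\in\bits^{n\times E}$, let $D_V$ have rows $(i,y_i)$ with $y_{i,e}=V_{i,e}\oplus O(e,K_e,i)$. Put
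\[
f_C(V)=\Ex\bigl[1-2\,\Ans^O(\san^O(D_V),q_C)\bigr],
\]
where the expectation is over the oracle, the keys and the coins.

Define $g_C(V)$ in the same way, but with the bits $y_{i,e}$ for $e\notin C$ replaced by independent uniform bits. Then $g_C$ depends only on the columns of $V$ in $C$. The two experiments can be coupled to agree until some address $(e,K_e,i)$ with $e\notin C$ is read. In the second experiment those keys are independent of everything the algorithms see, so this has probability at most $2^\ell\cdot2^{-4\ell}$. Hence
\begin{equation}\label{eq:fg}
|f_C(V)-g_C(V)|\le2^{1-3\ell}.
\end{equation}

Let $Z_0$ be the distribution of $(u_a\oplus u_b)_{\{a,b\}\in E}$ for uniform $u\in\bits^\ell$. Let $Z_1$ be the distribution of its bitwise complement. Write $\chi_C(v)=(-1)^{\sum_{e\in C}v_e}$. The cycle $C$ has odd length, so the restriction of $Z_b$ to $C$ is uniform on the strings of parity $b$. That is, it has density $1+(-1)^b\chi_C$ with respect to the uniform distribution.

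Let $H_i$ draw the rows of $V$ independently, the first $i$ from $Z_0$ and the rest from $Z_1$. Let $H_i^*$ be the same, except that row $V_i$ is uniform. Since $g_C$ depends only on the columns in $C$,
\begin{equation}\label{eq:hybrid}
\Ex_{H_i}[g_C]-\Ex_{H_{i-1}}[g_C]=2\,\Ex_{H_i^*}\bigl[\chi_C(V_i)\,g_C(V)\bigr].
\end{equation}
The true answer to $q_C$ is $0$ under $H_n$ and $1$ under $H_0$. By accuracy,
\[
\Ex_{H_n}[f_C]\ge\frac{11}{12}\cdot\frac13-\frac1{12}=\frac29,\qquad \Ex_{H_0}[f_C]\le-\frac29 .
\]
Sum~\eqref{eq:hybrid} over $i$, apply~\eqref{eq:fg}, and average over the $m=(\ell-1)!/2$ Hamiltonian cycles. This gives
\begin{equation}\label{eq:gap}
\frac49-o(1)\le2\sum_{i=1}^n\Ex_{H_i^*}[Y_i],\qquad\text{where}\quad Y_i=\frac1m\sum_C\chi_C(V_i)\bigl(1-2\,\Ans^O(w,q_C)\bigr)
\end{equation}
and $w\gets\san^O(D_V)$.

Define $Y_i'$ like $Y_i$, but with row $i$ of $D_V$ replaced by zeros before $\san$ is run. Under $H_i^*$ the answers are then independent of $V_i$. The characters $\chi_C$ are orthonormal, so $\Ex[(Y_i')^2]\le1/m$. Both $|Y_i|$ and $|Y_i'|$ lie in $[0,1]$. Applying differential privacy for each fixed oracle, keys and $V$ yields
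\[
\Ex|Y_i|\le e\,\Ex|Y_i'|+\frac1{10n}\le\frac e{\sqrt m}+\frac1{10n}.
\]
Since $n\le2^\ell=o(\sqrt m)$, the right side of~\eqref{eq:gap} is at most $1/5+o(1)$. This is a contradiction.
\end{proof}

\end{document}
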